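\documentclass[a4paper,11pt]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\usepackage[a4paper,margin=2.7cm]{geometry}
\spnewtheorem{fact}{Claim}{\bfseries}{\itshape}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\CVP}{\mathrm{GapCVP}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{document}
\title{The Optimal Approximation Ratio for Wasserstein Alignment in Low Doubling Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Wasserstein alignment asks for the rigid transformation that minimizes the squared Wasserstein distance between two sets of $n$ points. Ding, Liu and Ye showed that sets of low doubling dimension can be compressed before they are aligned, at the price of an additive error. We ask what \emph{relative} error a low doubling dimension makes possible, and show that the answer is $n^4$. For every fixed doubling dimension, and in any ambient dimension, we give a deterministic polynomial time algorithm with ratio $O(n^4\log^2 n)$. A ratio of $n^{4-\epsilon}$ would approximate the closest vector problem within a polynomial factor, and a subexponential lattice assumption excludes even $n^4/\mathrm{polylog}(n)$. We also locate the point where NP-hardness ends: the ratio $n^{1-\epsilon}$ is NP-hard, while a ratio of order $n\log n$ is not, unless the polynomial hierarchy collapses. The algorithm rests on a stability property of sum-of-norms clustering, which lets us compress two patterns consistently before we know how they are aligned.
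\end{abstract}

\section{Introduction}

Word embeddings of two languages~\cite{GJB}, or embeddings of two protein interaction networks~\cite{LDCX}, are point sets that should nearly coincide after an unknown rigid transformation. Finding this transformation together with the matching is the problem of Wasserstein alignment. The known approximation algorithms take time exponential in the dimension $d$, which is large in these applications.

Ding, Liu and Ye~\cite{DLY,DY} proposed to exploit the doubling dimension $\rho$ of the data instead. They compress each pattern to $(2/\epsilon)^\rho$ cluster centers. Any $c$-approximate alignment of the compressed patterns then costs at most $c(1+O(\epsilon))\OPT+O(c\epsilon)\Delta^2$ on the original ones, where $\Delta$ is the diameter. The additive term dominates when the patterns are very similar, so the bound cannot tell an excellent match from a fair one. This leads to the following question.

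\vspace{0.05in}
{\em If no additive error is allowed, what is the best approximation ratio that a low doubling dimension provides in polynomial time?}
\vspace{0.05in}

We answer it for two patterns of $n$ unit-weight points, with $\rho$ fixed and $d$ arbitrary. There are two thresholds, at the exponents $4$ and $1$.
\begin{itemize}
\item \textbf{The ratio $O(n^4\log^2n)$ is achievable in polynomial time} (Theorems~\ref{the-quality} and~\ref{the-time}). Only one of the two patterns needs a low doubling dimension.
\item \textbf{The exponent $4$ is optimal}, unless the closest vector problem can be approximated within a polynomial factor in polynomial time. Under a subexponential version of this assumption, our ratio is optimal up to a polylogarithmic factor (Theorem~\ref{the-lower}).
\item \textbf{NP-hardness ends at the exponent $1$.} The ratio $n^{1-\epsilon}$ is NP-hard (Theorem~\ref{the-np}, which uses a recent result of Song~\cite{Song}). A ratio of order $n\log n$ is not NP-hard unless the polynomial hierarchy collapses (Theorem~\ref{the-am}). This explains why the previous item needs an assumption other than $\mathtt{P}\neq\mathtt{NP}$.
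\end{itemize}
The lower bounds hold when both patterns have doubling dimension at most an absolute constant $\rho_0$ and all coordinates have $O(\log n)$ bits.

The remainder of this section gives the definitions, the earlier work and the main idea. Section~\ref{sec-alg} presents the algorithm, Section~\ref{sec-time} bounds its running time, and Section~\ref{sec-lower} proves the lower bounds.

\subsection{Preliminaries}

Let $A=(a_1,\dots,a_n)$ and $B=(b_1,\dots,b_n)$ be sequences of $n\ge2$ points in $\mathbb{R}^d$. Input coordinates are rational, and points may repeat. We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{j\le n}1/j$. For a square matrix $S$ and a permutation $\pi$, the matrix $S^\pi$ has the entries $S_{\pi(i)\pi(j)}$.

\begin{definition}[\textbf{Wasserstein Alignment}]
For a permutation $\pi$ of $[n]$, let
\[
D(\pi)=\min_{\T}\Big(\sum_{i=1}^n\|a_i-\T(b_{\pi(i)})\|^2\Big)^{1/2},
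\]
where $\T$ ranges over the rigid transformations of $\mathbb{R}^d$, including reflections. Let $D^*=\min_\pi D(\pi)$ and $\OPT=(D^*)^2/n$. The permutation $\pi$ is a $c$-approximation if $D(\pi)^2/n\le c\cdot\OPT$.
\end{definition}

By Birkhoff's theorem, $\OPT=\min_\T\mathcal{W}^2_2(A,\T(B))$, which is the objective of~\cite{DLY} for unit weights. Given $\pi$, the best $\T$ comes from one singular value decomposition. Our lower bounds hold even for estimating the value $\OPT$.

\begin{definition}[\textbf{Doubling Dimension}]
A metric space has doubling dimension at most $\rho$ if each of its balls can be covered by at most $2^\rho$ balls of half the radius.
\end{definition}

The \emph{aspect ratio} of a finite set is its diameter divided by its smallest distance. We use two standard facts. The first follows by iterating the definition, and the second by taking a maximal separated subset of a ball.

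\begin{fact}\label{cl-pack}
In doubling dimension $\rho$, a subset of aspect ratio at most $\alpha$ has at most $(4\alpha)^\rho$ points. Conversely, if all subsets of aspect ratio at most $4$ have at most $\kappa$ points, the doubling dimension is at most $\log_2\kappa$.
\end{fact}

\begin{definition}[\textbf{Closest Vector Problem}]
An instance of $\CVP_\gamma$ is a basis of a full-rank lattice in $\mathbb{Q}^m$ and a target point. It is a YES instance if the target is within distance $1$ of the lattice, and a NO instance if the distance exceeds $\gamma=\gamma(m)$.
\end{definition}

We consider two hypotheses.
\begin{description}
\item[(H1)] For every constant $C$, $\CVP_{m^C}$ has no polynomial time algorithm.
\item[(H2)] For some $a\in(0,1)$, $\CVP_\gamma$ with $\gamma=2^{m^a}$ cannot be solved in time $2^{O(m^a)}$ times a polynomial in the input length.
\end{description}
Both follow from the corresponding statements about the shortest vector problem~\cite{GMSS}, on which lattice cryptography is built~\cite{Regev}. Block reduction~\cite{Schnorr} does not refute (H2) for any $a<1/2$.

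\subsection{Related Works}

\textbf{Geometric alignment.} The alternating method of Cohen and Guibas~\cite{CG} finds a local optimum. Approximation algorithms are known in the plane~\cite{CGKR} and in constant dimension~\cite{KV,DX}. Ding and Xu~\cite{DX} also give a conditional $n^{\Omega(d)}$ lower bound for constant ratios, with no restriction on $\rho$. When $d$ and $\rho$ are unbounded, deciding whether $\OPT=0$ is as hard as graph isomorphism~\cite{Akutsu}, and hence so is every finite ratio. Recent guarantees in high dimension concern planted Gaussian models~\cite{EGMM,NSX}. We know of no published polynomial time relative guarantee for bounded $\rho$ and unbounded $d$.

\textbf{Approximate isomorphism.} Hardness results for matching graphs and metric spaces appear in~\cite{AKKV,GRW,BGP}. Our encoding of linear equations by symmetries follows the idea of Cai, F\"urer and Immerman~\cite{CFI}. Our algorithm calls Luks's method~\cite{Luks}, in the form made possible by Babai, Cameron and P\'alfy~\cite{BCP}.

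\textbf{Sum-of-norms clustering.} This convex form of clustering is studied in~\cite{HJBV,CGR,JVZ}, and we use the description of its clusters due to Chiquet, Gutierrez and Rigaill~\cite{CGR}. Dunlap and Mourrat~\cite{DM} prove other stability properties, and Jiang and Vavasis~\cite{JV} study how to certify clusters from an approximate solution. We replace each cluster by its mean, as in the \textsc{KCenter+} method of~\cite{DLY}.

\subsection{Overview of The Rounding Procedure}\label{sec-over}

The transformation can be eliminated by a known device (see, {\em e.g.},~\cite{BD}). Let $X$ be the $n\times d$ matrix whose rows are the points of $A$ minus their mean, and let $S_A=(XX^T)^{1/2}$. Equal points give equal rows and columns of $S_A$.

\begin{fact}\label{cl-root}
$D(\pi)\le\|S_A-S_B^\pi\|_F\le\sqrt2\,D(\pi)$.
\end{fact}
\begin{proof}
Let $Y$ be the centered matrix of $B$, with rows ordered by $\pi$ and optimally rotated, so that $D(\pi)=\|X-Y\|_F$. The upper bound is the Araki--Yamagami inequality $\|(XX^T)^{1/2}-(YY^T)^{1/2}\|_F\le\sqrt2\|X-Y\|_F$~\cite{AY}. For the lower bound, $D(\pi)^2=\|S_A\|_F^2+\|S_B\|_F^2-2\|X^TY\|_*$, where $\|\cdot\|_*$ is the sum of the singular values. The matrices $X^TY$ and $S_AS_B^\pi$ have the same nonzero singular values, so $\|X^TY\|_*\ge\mathrm{tr}(S_AS_B^\pi)$. \qed
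\end{proof}

Suppose $D^*\le\delta$. Under the optimal permutation, the entries of $S_A$ and $S_B$ differ by at most $\sqrt2n\delta$ in total. So some shifted grid of width $2n\delta$ rounds them to isomorphic matrices. Any isomorphism of the rounded matrices has $D(\pi)\le2n^2\delta$. Together with Babai's isomorphism test~\cite{Babai}, this gives the ratio $O(n^4)$ in quasi-polynomial time.

The difficulty is to reach polynomial time without raising the exponent. An isomorphism test can use the doubling property if the optimal permutation maps balls onto balls at every scale. This fails where the points are dense, and dense regions must be collapsed first. Collapsing them costs accuracy, and it must be done in the same way in $A$ and in $B$. Sum-of-norms clustering meets both needs. It moves the points by $O(rn^{3/2})$ in the $\ell_2$ sense, and it leaves only $O(1+s/r)$ clusters in a ball of radius $s$. A value of $r$ of order $\delta\sqrt n\log n$ makes both the clusters and the balls agree. The compression error $O(\delta n^2\log n)$ then nearly equals the rounding error.

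\section{The Algorithm and Analysis}\label{sec-alg}

For $r>0$, let $(u_1,\dots,u_n)$ be the unique minimizer of
\begin{equation}\label{eq-son}
\frac12\sum_i\|u_i-a_i\|^2+r\sum_{i<j}\|u_i-u_j\|.
\end{equation}
The partition $\PP_A(r)$ of $[n]$ puts $i$ and $j$ in the same \emph{cluster} if $u_i=u_j$. It is invariant under rigid transformations. For a nonempty $C\subseteq[n]$, let $c(C)$ be the mean of $(a_i)_{i\in C}$, and define
\[
\tau_A(C)=\min\Big\{\max_{i,j\in C}\|z_{ij}\| \;:\; z_{ij}=-z_{ji},\ \ a_i-c(C)=\sum_{j\in C}z_{ij}\text{ for all }i\in C\Big\}.
\]
This is a seminorm of $(a_i)_{i\in C}$. The choice $z_{ij}=(a_i-a_j)/|C|$ shows that
\begin{equation}\label{eq-tau}
\tau_A(C)\le\max_{i,j\in C}\|a_i-a_j\|\,/\,|C|.
\end{equation}

\begin{fact}[\cite{CGR}; Theorem 1 of~\cite{JVZ}]\label{cl-son}
Every cluster $C$ of $\PP_A(r)$ has $\tau_A(C)\le r$. Every set $C$ with $\tau_A(C)\le r$ is contained in a cluster of $\PP_A(r)$.
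\end{fact}

In particular, clusters can only merge as $r$ increases. We first show that they are narrow and sparsely placed.

\begin{lemma}\label{lem-geo}
(i) A cluster $C$ of $\PP_A(r)$ satisfies $\sum_{i\in C}\|a_i-c(C)\|^2\le r^2|C|^3/2$.
(ii) Among any two or more clusters of total size $M$, some two have means at distance greater than $rM$.
\end{lemma}
\begin{proof}
(i) Let $V$ be the sum in question, and let $(z_{ij})$ attain $\tau_A(C)$. Since $\sum_{i<j}\|a_i-a_j\|^2=|C|V$, the Cauchy--Schwarz inequality gives
\[
V=\sum_{i<j}\langle a_i-a_j,z_{ij}\rangle\le r\,(|C|^2/2)^{1/2}(|C|V)^{1/2}.
\]
(ii) Suppose not. Keep the optimal vectors $z_{ij}$ inside each cluster, and set $z_{ij}=(c(C)-c(C'))/M$ for $i\in C$ and $j\in C'\neq C$. These vectors show that the union of the clusters has $\tau_A\le r$, which contradicts Claim~\ref{cl-son}. \qed
\end{proof}

We call a partition of $[n]$ \emph{$r$-regular} for $A$ if every part satisfies (i), and any two parts satisfy $\|c(C)-c(C')\|>r(|C|+|C'|)$. This can be checked exactly, and $\PP_A(r)$ is $r$-regular.

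The next lemma is the key to the exponent. Each of the $n-1$ merges may be affected by every point, but a single point has only a logarithmic effect on all the merges together.

\begin{lemma}\label{lem-stab}
For any $A$ and $B$, the set $\{r>0:\PP_A(r)\ne\PP_B(r)\}$ has measure at most $2H_n\sum_i\|a_i-b_i\|$.
\end{lemma}
\begin{proof}
By moving one point at a time, we may assume that $A$ and $B$ differ only at the index $i$. Let $e=\|a_i-b_i\|$. Applying~(\ref{eq-tau}) to the difference of the two sequences gives $|\tau_A(C)-\tau_B(C)|\le e/|C|$. Also, $\tau_A(C)=\tau_B(C)$ if $i\notin C$.

Let $C_A(r)$ and $C_B(r)$ be the clusters containing $i$. Every other cluster of either partition lies inside a cluster of the other partition, by Claim~\ref{cl-son}. So the partitions are equal whenever $C_A(r)=C_B(r)$.

Suppose that $C_A(r)\neq C_B(r)$ and $m=|C_A(r)|\le|C_B(r)|$. Then $C_B(r)\not\subseteq C_A(r)$ and $\tau_A(C_B(r))\le r+e/m$. Hence $C_A(r+e/m)$ contains both sets and has more than $m$ elements. Thus $r$ belongs to the interval $\{r':|C_A(r')|=m\}$, and $r+e/m$ does not. Such values $r$ have measure at most $e/m$. Summing over $m$, and adding the case $|C_B(r)|\le|C_A(r)|$, gives $2H_ne$. \qed
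\end{proof}

We can only minimize~(\ref{eq-son}) approximately, but this is enough away from the merges.

\begin{lemma}\label{lem-comp}
Given $A$ and rationals $0<\eta\le r$, one can compute in polynomial time a partition that equals $\PP_A(r)$ whenever $\PP_A(r)=\PP_A(r+\eta)$.
\end{lemma}
\begin{proof}
Assume $\PP_A(r)=\PP_A(r+\eta)$. Let $K=4nr/\eta$ and $\xi_0=\eta K^{-n^2}/2$. We claim that $\|u_i-u_j\|\le\xi_0$ implies $u_i=u_j$.

For some $\xi=K^t\xi_0$ with $0\le t<n^2$, no distance between the points $u_l$ lies in $(\xi,K\xi]$. Let $C=\{l:\|u_l-u_i\|\le\xi\}$. Since $K\ge2$, the points $u_l$ with $l\in C$ are within $\xi$ of each other, and farther than $K\xi$ from all the others. For $l\in C$, the optimality condition of~(\ref{eq-son}) reads
\[
a_l=u_l+r\sum_{k\in C}w_{lk}+rg_l,\qquad g_l=\sum_{k\notin C}\frac{u_l-u_k}{\|u_l-u_k\|},
\]
where $w_{lk}=-w_{kl}$ and $\|w_{lk}\|\le1$. The vectors $g_l$ are within $2n/K$ of each other. By~(\ref{eq-tau}) and the triangle inequality for $\tau$, we get $\tau_A(C)\le\xi+r+2nr/K\le r+\eta$. So $i$ and $j$ share a cluster of $\PP_A(r+\eta)=\PP_A(r)$, as claimed.

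The function~(\ref{eq-son}) is $1$-strongly convex, and $\xi_0$ has polynomial bit length. Hence the ellipsoid method~\cite{GLS} finds every $u_i$ within $\xi_0/5$ in polynomial time. We join two indices if their approximations are within $\xi_0/2$, and output the connected components. \qed
\end{proof}

\textbf{The algorithm.} Algorithm~\ref{alg-1} handles one guess $\delta$ for $D^*$. In it, an \emph{isomorphism} is a bijection from the parts of $A$ to the parts of $B$ that preserves the colors of all ordered pairs.

\begin{algorithm}
\caption{Alignment by Compression and Rounding}\label{alg-1}
\begin{algorithmic}[1]
\REQUIRE $A$, $B$, and a rational $\delta>0$.
\ENSURE A permutation $\pi$, or ``fail''.
\STATE Choose a rational $R$ with $8H_n\sqrt n\,\delta\le R\le16H_n\sqrt n\,\delta$, and let $\eta=R/(4n)$.
\FOR{$r=R,R+\eta,\dots,2R-\eta$}
\STATE Partition $A$ and $B$ by Lemma~\ref{lem-comp}. Skip this $r$ unless both partitions are $r$-regular.
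\STATE Obtain $\bar A$ and $\bar B$ by moving every point to the mean of its part. Approximate the entries of $S_{\bar A}$ and $S_{\bar B}$ within $\delta/(4n)$, using one number $\tilde S(C,C')$ for each ordered pair of parts.
\FOR{all shifts $\theta\in[0,1)$ and $\vartheta\in[1,2)$}
\STATE In both patterns, give each pair $(C,C')$ a color with two components. The first is $\lfloor\theta+\tilde S(C,C')/(2n\delta)\rfloor$. The second is $(\mathtt{loop},|C|)$ if $C=C'$, and otherwise the \emph{level} $\lfloor\log_2(\vartheta\|c(C)-c(C')\|)\rfloor$.
\STATE If there is an isomorphism, return any permutation $\pi$ of $[n]$ that induces it.
\ENDFOR
\ENDFOR
\STATE Return ``fail''.
\end{algorithmic}
\end{algorithm}

The color of a pair changes at most once as $\theta$ varies, and at most once as $\vartheta$ varies. These changes occur at rational values of $\theta$ and $\vartheta^2$. So the inner loop needs only $O(n^2)$ values of each shift.

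\begin{lemma}\label{lem-guess}
If Algorithm~\ref{alg-1} returns $\pi$, then $D(\pi)\le50H_nn^2\delta$. If $D^*\le\delta$, then it does not fail.
\end{lemma}
\begin{proof}
If $\pi$ is returned, the entries of $S_{\bar A}$ and $S_{\bar B}^\pi$ differ by at most $2n\delta+\delta/(2n)\le3n\delta$. By Claim~\ref{cl-root}, $\pi$ aligns $\bar A$ and $\bar B$ with error at most $3n^2\delta$. Regularity gives $\sum_i\|a_i-\bar a_i\|^2\le2R^2n^3$, and likewise for $B$. Therefore
\[
D(\pi)\le3n^2\delta+2\sqrt2\,Rn^{3/2}\le50H_nn^2\delta.
\]

Now let $D^*\le\delta$. For the analysis, relabel and move $B$ so that $\sum_i\|a_i-b_i\|^2\le\delta^2$. We find $r$, $\theta$ and $\vartheta$ for which the identity is an isomorphism.

\emph{The choice of $r$.} By Lemma~\ref{lem-stab}, $\PP_A$ and $\PP_B$ differ on a set of measure at most $2H_n\sqrt n\delta\le R/4$. Among the $4n$ intervals $[r,r+\eta]$, there are at most $2n-2$ on which $\PP_A$ or $\PP_B$ is not constant. At most $n$ of the others have $\PP_A\ne\PP_B$. So for some $r$, Step~3 produces the same partition $\PP_A(r)=\PP_B(r)$ for both patterns, and it is regular for both. Let $e_C$ be the distance between the two means of a cluster $C$. By Jensen's inequality, $\sum_C|C|e_C^2\le\delta^2$, and so $\sum_Ce_C\le\sqrt n\delta$.

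\emph{The choice of $\theta$.} Claim~\ref{cl-root} gives $\|S_{\bar A}-S_{\bar B}\|_F\le\sqrt2\delta$. So the corresponding numbers $\tilde S(C,C')$ differ by at most $\sqrt2n\delta+n\delta/2<2n\delta$ in total. By the union bound, a uniform $\theta$ makes all first components agree with positive probability.

\emph{The choice of $\vartheta$.} Let $s_{CC'}$ and $s'_{CC'}$ be the distances between the means of $C$ and $C'$ in the two patterns. If the $j$-th nearest mean to $c(C)$ is at distance $s$, then $j+1$ means are within $2s$ of each other. Lemma~\ref{lem-geo}(ii) gives $2s>r(j+1)$. Hence $\sum_{C'\ne C}1/s_{CC'}\le2H_n/r$, and the same holds for $s'$. Take $\log_2\vartheta$ uniform in $[0,1)$. The two levels of $\{C,C'\}$ differ with probability at most
\[
|\log_2s_{CC'}-\log_2s'_{CC'}|\le\frac{e_C+e_{C'}}{\ln2}\Big(\frac1{s_{CC'}}+\frac1{s'_{CC'}}\Big).
\]
The sum over all unordered pairs is at most $\frac{4H_n}{r\ln2}\sum_Ce_C\le\frac1{2\ln2}<1$. So some $\vartheta$ makes all levels agree. \qed
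\end{proof}

\begin{theorem}\label{the-quality}
Polynomially many calls to Algorithm~\ref{alg-1} yield a $10^4H_n^2n^4$-approximation for Wasserstein alignment.
\end{theorem}
\begin{proof}
Let $L$ be a common denominator of the coordinates, and let the integer $\Delta\ge1$ bound both diameters. If $D(\pi)>0$, then $\pi$ changes some squared distance by at least $L^{-2}$. It changes that distance by at least $1/(2\Delta L^2)$, so $D(\pi)\ge\delta_{\min}:=1/(4\Delta L^2)$.

Start with $\delta=\delta_{\min}/(100n^3)$, and double $\delta$ until a permutation $\pi$ is returned. Since $D^*\le2\sqrt n\Delta$, the number of calls is polynomial. If the first call succeeds, Lemma~\ref{lem-guess} gives $D(\pi)<\delta_{\min}$, so $D(\pi)=0$. Otherwise the previous call failed, so $\delta<2D^*$ and $D(\pi)\le100H_nn^2D^*$. \qed
\end{proof}

\section{The Time Complexity}\label{sec-time}

It remains to implement the isomorphism test in Step~7. This is the only place where we use the doubling dimension $\rho$ of $A$. We identify the parts with their means, and let $Z$ and $Z'$ be the sets of means of $A$ and $B$.

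By regularity, each part $C$ has a point of $A$ within $r|C|/\sqrt2$ of its mean. Replacing the means by these points multiplies each distance by a factor between $1-1/\sqrt2$ and $1+1/\sqrt2$. So aspect ratios grow by a factor less than $6$, and Claim~\ref{cl-pack} shows that
\begin{equation}\label{eq-kappa}
\text{every subset of $Z$ of aspect ratio at most $16$ has at most $\kappa:=384^\rho$ points.}
\end{equation}

We use three results on finite groups. Permutation groups are given by generators, whose number is kept polynomial by the Schreier--Sims method.
\begin{description}
\item[(G1)] If all nontrivial irreducible complex representations of $\Gamma$ have degree at least $k$, and $U\subseteq\Gamma$ satisfies $|U|>|\Gamma|/k^{1/3}$, then $UUU=\Gamma$~\cite{Gowers,NP}.
\item[(G2)] A finite subgroup of $GL_k(\mathbb{C})$ has an abelian normal subgroup whose index is bounded in terms of $k$ (Jordan's theorem).
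\item[(G3)] Fix $t$. Let $\Omega$ and $\Omega'$ be sets with colored ordered pairs, and let $\sigma:\Omega\to\Omega'$ be a bijection. Let $G$ be a permutation group on $\Omega$ whose nonabelian composition factors have order at most $t$. The color-preserving members of $\sigma G$ form a coset or the empty set, and this set can be computed in polynomial time~\cite{Luks,BCP}.
\end{description}

\begin{lemma}\label{lem-group}
Let $G$ be a group of level-preserving permutations of a subset of $Z$. Then every nonabelian composition factor $\Gamma$ of $G$ has order bounded in terms of $\kappa$.
\end{lemma}
\begin{proof}
The metric $d_G(x,y)=\max_{g\in G}\|gx-gy\|$ is $G$-invariant. Since levels are preserved, it lies between $\|x-y\|$ and $2\|x-y\|$. Take a minimal subgroup $G_0\le G$ that has a homomorphism $\phi$ onto $\Gamma$, and a point $x$ moved by $G_0$. For $s\in\Gamma$, let
\[
|s|=\min\{d_G(x,gx):g\in G_0,\ \phi(g)=s\}.
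\]
Then $|s^{-1}|=|s|$ and $|ss'|\le|s|+|s'|$. By minimality, the stabilizer of $x$ in $G_0$ does not map onto $\Gamma$. So $\beta=\max_s|s|$ is positive, and $U=\{s:|s|\le\beta/4\}$ satisfies $UUU\ne\Gamma$.

Choose a maximal family $s_1,\dots,s_p$ with $|s_i^{-1}s_j|>\beta/4$ for $i\ne j$. The sets $s_iU$ cover $\Gamma$. Let $g_i$ attain $|s_i|$. The Euclidean distances between the points $g_ix$ lie in $(\beta/8,2\beta]$, so $p\le\kappa$ by~(\ref{eq-kappa}). Thus $|U|\ge|\Gamma|/\kappa$, and (G1) gives a nontrivial representation of degree at most $\kappa^3$. Since $\Gamma$ is simple and nonabelian, this representation is faithful and (G2) bounds $|\Gamma|$. \qed
\end{proof}

\begin{lemma}\label{lem-iso}
For fixed $\rho$, Step~7 takes polynomial time.
\end{lemma}
\begin{proof}
For $x$ in $Z$ or $Z'$, let $N_j(x)$ consist of $x$ and the points whose pair with $x$ has level at most $j$. This is the open ball of radius $2^{j+1}/\vartheta$. For all $x\in Z$ and $x'\in Z'$, we compute a set $K_j(x,x')$, which is empty or a coset, with two properties:
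\begin{itemize}
\item its members are color-preserving bijections $N_j(x)\to N_j(x')$;
\item it contains the restriction of every isomorphism $Z\to Z'$ that sends $x$ to $x'$.
\end{itemize}
Below the smallest level, all balls are singletons and this is immediate. At the largest level, the balls are $Z$ and $Z'$, and the sets $K_j$ answer the test. The number of levels in between is polynomial in the input length.

To compute $K_j(x,x')$, choose a maximal set $x_1,\dots,x_p\in N_j(x)$ with pairwise levels at least $j$. Its aspect ratio is at most $4$, so $p\le\kappa$. The balls $N_{j-1}(x_i)$ cover $N_j(x)$. Enumerate all tuples $x'_1,\dots,x'_p\in Z'$ such that the balls $N_{j-1}(x'_i)$ cover $N_j(x')$ and all $K_{j-1}(x_i,x'_i)$ are nonempty.

For one such tuple, let $\Omega$ and $\Omega'$ be the disjoint unions of the two families of balls. Color each pair in $\Omega$ by the color of the underlying pair, and also record which of its points lie in $N_j(x)$. Do the same for $\Omega'$ and $N_j(x')$. The product $\prod_iK_{j-1}(x_i,x'_i)$ is a coset of bijections $\Omega\to\Omega'$. Its group is a direct product of groups covered by Lemma~\ref{lem-group}, so (G3) finds its color-preserving members. Loops have their own colors, so these members and their inverses send copies of one point to copies of one point. Hence they induce color-preserving bijections $N_j(x)\to N_j(x')$, which again form a coset if there are any.

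Let $\sigma_1G_1,\sigma_2G_2,\dots$ be the cosets obtained from the at most $n^\kappa$ tuples. Set $K_j(x,x')=\sigma_1G$, where $G$ is generated by all the $G_l$ and all the $\sigma_1^{-1}\sigma_l$. If there is no coset, set $K_j(x,x')=\emptyset$. The first property is preserved by composition. The second holds because an isomorphism $\sigma$ is found at the tuple $x'_i=\sigma(x_i)$. \qed
\end{proof}

Combining Lemmas~\ref{lem-comp} and~\ref{lem-iso} with Theorem~\ref{the-quality}, we obtain the upper bound.

\begin{theorem}\label{the-time}
Fix $\rho$. If $A$ has doubling dimension at most $\rho$, an $O(n^4\log^2n)$-approximation for the Wasserstein alignment of $A$ and $B$ can be computed deterministically in time polynomial in $n$, $d$ and the bit length of the coordinates. The constant in the ratio does not depend on $\rho$ or $d$.
\end{theorem}

\section{The Lower Bound}\label{sec-lower}

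The lower bound comes from the principle of a vernier scale. Take two regular polygons with coprime sizes $q_1,q_2\approx n$. Rotating each onto itself produces $q_1q_2\approx n^2$ evenly spaced relative angles. The squared cost of the smallest and the largest of these angles differs by a factor of about $n^4$. We use such pairs of polygons to store the unknowns of a linear system.

Let $Q=q_1q_2\ge2$ be squarefree. Consider a system $My\equiv h\pmod Q$ with $N$ unknowns, where $M$ has $s$ nonzero entries and no zero row. Define
\[
\val=\min\Big\{\frac1N\sum_{j=1}^N\sin^2\frac{\pi y_j}{Q}\;:\;My\equiv h\pmod Q\Big\},
\]
and let $\val=1$ if there is no solution. In this section, permutations are denoted by $\sigma$. Let
\begin{equation}\label{eq-v}
v=1+N(q_1+q_2)+s\sum_{p\mid Q,\ p\text{ prime}}p^2.
\end{equation}

\textbf{The blocks.} Let $V$ be the disjoint union of the following abelian groups, called \emph{blocks}, so that $|V|=v$. There is one trivial block $O$. Each unknown $y_j$ has two blocks $U_j^1=\ZZ_{q_1}$ and $U_j^2=\ZZ_{q_2}$. Each nonzero entry $M_{ij}$ and each prime $p\mid Q$ have a block $E_{ijp}=\ZZ_p^2$. Its element $(\alpha,\beta)$ stands for a partial sum of row $i$ and the value of $y_j$. Checking the equations one prime at a time is what keeps $v$ close to $\sqrt Q$.

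\textbf{The links.} A \emph{link} consists of an ordered pair $(G,G')$ of distinct blocks, a homomorphism $\phi$ from $G\times G'$ to a cyclic group, and a target $\omega$. An \emph{assignment} $t$ picks an element $t_G$ of each block. Its \emph{defect} on the link is $\phi(t_G,t_{G'})-\omega$. The \emph{hard} links express the following equations modulo each $p$.
\begin{itemize}
\item On $(U_j^k,E_{ijp})$, where $p\mid q_k$: $\beta$ equals the element of $U_j^k$.
\item On $(E_{ijp},E_{ij'p})$, for consecutive nonzero entries $j<j'$ of row $i$: $\alpha'=\alpha+M_{ij}\beta$.
\item On $(O,E_{ijp})$, for the first nonzero entry of row $i$: $\alpha=0$.
\item On $(E_{ijp},O)$, for the last nonzero entry of row $i$: $\alpha+M_{ij}\beta=h_i$.
\end{itemize}
The \emph{soft} link on $(U_j^1,U_j^2)$ has target $0$, and its map $\phi$ is the Chinese remainder isomorphism onto $\ZZ_Q$. No ordered pair carries two links. As $t$ ranges over the assignments with no hard defect, its vector of soft defects ranges exactly over the solutions $y$ of the system.

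\textbf{The matrices.} We define $W_A,W_B\in\mathbb{R}^{V\times V}$. Number the elements of $V$ from $1$ to $v$. For $g,g'$ in the same block, both matrices have the number of $g-g'$ as their $(g,g')$ entry. For $(g,g')\in G\times G'$ on a link, let
\[
W_A(g,g')=f(\phi(g,g')),\qquad W_B(g,g')=f(\phi(g,g')-\omega).
\]
On a hard link, $f$ is the indicator function of $0$. On a soft link,
\[
f(x)=\frac{\cos(2\pi x/Q)+\sin(2\pi x/Q)}{2\sqrt{QN}}.
\]
All other entries are $0$. The \emph{shift} by an assignment $t$ is the permutation of $V$ that adds $t_G$ to the elements of each block $G$.

\begin{lemma}\label{lem-mat}
Every permutation $\sigma$ of $V$ has $\|W_A-W_B^\sigma\|_F^2\ge\val$. If the system is solvable, some shift attains equality.
\end{lemma}
\begin{proof}
Under a shift, the entries inside the blocks are unchanged, and the entry of $W_B^\sigma$ on a link is $f(\phi(g,g')+\text{defect})$. So a hard link contributes $0$ if its defect vanishes. Otherwise it contributes at least $1$, from the entry $(0,0)$. We have $\sum_{x\in\ZZ_Q}f(x)f(x+y)=\cos(2\pi y/Q)/(4N)$ on a soft link. Hence a soft link with defect $y$ contributes
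\[
\sum_{x\in\ZZ_Q}(f(x)-f(x+y))^2=\frac1N\sin^2\frac{\pi y}Q.
\]
Since $\val\le1$, this proves both statements for shifts. Finally, let $\sigma$ be any permutation with $\|W_A-W_B^\sigma\|_F<1$. The diagonal entries force $\sigma$ to preserve every block. The entries inside a block then force $\sigma(g)-\sigma(g')=g-g'$. So $\sigma$ is a shift. \qed
\end{proof}

Next we hide the two matrices in small perturbations of a set of constant doubling dimension.

\begin{lemma}\label{lem-points}
Suppose $h\not\equiv0\pmod Q$. In time polynomial in $v$ and the length of the system, one can construct a number $\nu>0$ and patterns $A,B$ of $n=3v$ points with the following properties. Both patterns have doubling dimension at most an absolute constant $\rho_0$, and their coordinates have $O(\log n)$ bits. Moreover, $\OPT\ge\nu\cdot\val$, and $\OPT\le200\,\nu\cdot\val$ if the system is solvable.
\end{lemma}
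\begin{proof}
Write the $l$-th block as $\ZZ_k\times\ZZ_{k'}$, where $k$ and $k'$ may be $1$. Map its element $g=(g_1,g_2)$ to
\[
z_g=\big(10l;\ \cos\tfrac{2\pi g_1}{k},\ \sin\tfrac{2\pi g_1}{k},\ \cos\tfrac{2\pi g_2}{k'},\ \sin\tfrac{2\pi g_2}{k'}\big).
\]
The first coordinate is shared by all blocks, and the other four are private to this block. Every shift is induced by an orthogonal map of these points. Let $\zeta=1/(10v)$ and $\mu=1/(10v^2)$. Distinct points $z_g$ are at distance at least $4/v=40\zeta$. Also, $\mu\|W_A\|_F$ and $\mu\|W_B\|_F$ are at most $1/10$.

Let $(e_g)$ be the standard basis of $\mathbb{R}^V$. For each $g\in V$, the pattern $A$ has the \emph{triple}
\[
(z_g,0),\qquad(z_g,\zeta e_g),\qquad\big(z_g,\ \zeta(3e_g+\mu W_A(g,\cdot))\big).
\]
The pattern $B$ is defined in the same way from $W_B$.

\emph{The upper bound.} Suppose the system is solvable, and let $\sigma$ be the shift from Lemma~\ref{lem-mat}. The orthogonal map with $z_{\sigma(g)}\mapsto z_g$ and $e_{\sigma(g)}\mapsto e_g$ shows that $D^*\le\zeta\mu\sqrt{\val}$.

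\emph{The lower bound.} We show that $D^*\ge\zeta\mu\sqrt{\val}/6$. We may assume $D^*\le\zeta/10$. The optimal matching then changes every distance by at most $\zeta/5$. The three distances in a triple are within $\zeta/10$ of $\zeta$, $2\zeta$ and $3\zeta$, and all other distances are at least $40\zeta$. So the triple of $g$ in $A$ is matched, in order, with the triple of some $\sigma(g)$ in $B$.

Consider the linear map of $\mathbb{R}^V$ that sends $e_g$ to $e_{\sigma(g)}$, applies the linear part of the optimal transformation, and projects back to $\mathbb{R}^V$. Write it as $I+F$. Subtracting the first point of each triple from the second and from the third gives
\[
\|F\|_F\le\frac{\sqrt2D^*}\zeta,\qquad
\big\|(3I+\mu W_A)^T-(I+F)(3I+\mu W_B^\sigma)^T\big\|_F\le\frac{\sqrt2D^*}\zeta .
\]
The operator norm of $3I+\mu W_B^\sigma$ is at most $3.1$. Hence $\mu\|W_A-W_B^\sigma\|_F\le4.1\sqrt2D^*/\zeta\le6D^*/\zeta$, and Lemma~\ref{lem-mat} applies.

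\emph{The doubling dimension.} Take a subset of $A$ or $B$ of aspect ratio at most $5$. Keep one of its points from each triple that it meets, which loses a factor of at most $3$, and replace that point by $z_g$. The aspect ratio is now at most $6$. If all the points come from one block, they lie in a $4$-dimensional space, so there are $O(1)$ of them. Otherwise their diameter is at least $10$ and their distances exceed $1$, so each block contributes $O(1)$ points. Points of the blocks $l\neq l'$ are at distance $(100(l-l')^2+4)^{1/2}$, so only $O(1)$ blocks occur. In both cases the subset has $O(1)$ points.

\emph{Rounding.} Since $h\not\equiv0$, we have $\val\ge4/(NQ^2)\ge v^{-5}$. Round the coordinates to $O(\log v)$ bits, so that the points of both patterns move by at most $\zeta\mu v^{-5/2}/100$ in total. The two bounds become $D^*\ge\zeta\mu\sqrt{\val}/7$ and $D^*\le2\zeta\mu\sqrt{\val}$, and we take $\nu=\zeta^2\mu^2/(49n)$. A subset of aspect ratio at most $4$ had aspect ratio at most $5$ before the rounding. So Claim~\ref{cl-pack} bounds the doubling dimension. \qed
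\end{proof}

The last ingredient writes a lattice problem as a linear system with small coefficients. It uses only basis reduction and binary expansion, and is proved in the appendix.

\begin{lemma}\label{lem-cvp}
Let $m$ be large and $m^{12}\le\gamma\le2^m$. In polynomial time, an instance of $\CVP_\gamma$ can be either decided or transformed into a system $My=h$ over $\ZZ$ with the following properties. It has $N=O(m^2)$ unknowns, $O(m^2)$ equations and no zero row, with $|M_{ij}|\le2$ and $|h_i|\le1$. A YES instance gives a solution with $\|y\|_\infty\le N$. A NO instance gives no solution with $\|y\|_\infty\le\gamma/(3\sqrt m)$.
\end{lemma}

\begin{theorem}\label{the-lower}
Consider patterns of doubling dimension at most $\rho_0$. Under (H1), $\OPT$ cannot be approximated within $n^{4-\epsilon}$ in polynomial time, for any fixed $\epsilon>0$. Under (H2), it cannot be approximated within $n^4/(\log n)^{21/a}$ in polynomial time.
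\end{theorem}
\begin{proof}
Take the system of Lemma~\ref{lem-cvp}. Let $Q$ be the largest product $2\cdot3\cdot5\cdots$ of consecutive primes that is at most $\gamma/\sqrt m$. By Chebyshev's estimates, these primes and the next one are $O(m)$. So $Q=\Omega(\gamma/m^{3/2})$. Distribute the primes between $q_1$ and $q_2$, always multiplying the smaller product. Then $q_1,q_2=O(\sqrt{mQ})$. Since $s=O(m^4)$ and $\gamma\ge m^{12}$, equation~(\ref{eq-v}) gives
\[
\sqrt Q\le n=O(m^{5/2}\sqrt Q+m^7)=O(m^{5/2}\sqrt Q).
\]
In particular, $\gamma^{1/3}\le n\le\gamma$ for large $m$.

We read the system modulo $Q$. A YES instance has $\val\le\pi^2N^2/Q^2$. In a NO instance, let $y$ be a solution modulo $Q$ with all $|y_j|\le Q/2$. If $\|y\|_\infty\le Q/(3N)$, then $\|My-h\|_\infty\le2Q/3+1<Q$. So $y$ is a solution over $\ZZ$ with $\|y\|_\infty\le\gamma/(3\sqrt m)$, which is impossible. Hence some $|y_j|$ exceeds $Q/(3N)$, and $\val\ge4/(9N^3)$.

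If $h\equiv0$, the instance is therefore not a NO instance, and we accept. Otherwise we apply Lemma~\ref{lem-points}. The resulting bounds on $\OPT$ in the two cases differ by the factor
\[
\Omega(Q^2/N^5)=\Omega(n^4/m^{20}).
\]
The reduction takes time polynomial in $\gamma$ and the input length.

For the first statement, take $\gamma=m^C$ with an integer $C>\max\{12,60/\epsilon\}$. Then $m^{20}\le n^{60/C}=o(n^\epsilon)$. For the second, take $\gamma=2^{m^a}$. Then $m^{20}=O((\log n)^{20/a})$, and time polynomial in $n$ is $2^{O(m^a)}$. \qed
\end{proof}

\subsection{Extension I: NP-hardness Below The Exponent 1}

We use the following theorem of Song~\cite{Song} on the binary nearest codeword problem (see also~\cite{Gao}). Fix $\epsilon'>0$. Given a system $My=h$ over $\mathbb{F}_2$ with $N$ unknowns and an integer $w\ge1$, it is NP-hard to distinguish whether the minimum Hamming weight $w^*$ of a solution is at most $w$ or greater than $N^{1-\epsilon'}w$.

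\begin{theorem}\label{the-np}
For every fixed $\epsilon\in(0,1)$, approximating $\OPT$ within $n^{1-\epsilon}$ is NP-hard for patterns of doubling dimension at most $\rho_0$.
\end{theorem}
\begin{proof}
Take $\epsilon'=\epsilon/3$. We may assume that the system is solvable, that its rows are independent, and that $h\ne0$. The matrix $M$ may have about $N^2$ nonzero entries, which would halve the exponent. We make it sparse by composing the system with itself, as in~\cite{ABSS}.

Let $t=\lceil3/\epsilon\rceil$. Use one unknown $y_u$ for each word $u$ over $[N]$ of length at most $t$. Require $y_\emptyset=1$, and $M(y_{u1},\dots,y_{uN})^T=y_uh$ for every word $u$ of length less than $t$. A word with value $1$ needs $w^*$ children with value $1$, and a word with value $0$ needs none. So the minimum weight is $1+w^*+\dots+(w^*)^t$. It is at most $(t+1)w^t$ in one case, and more than $N^{(1-\epsilon')t}w^t$ in the other.

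The new system has $O(N^{t+1})$ nonzero entries. For $q_1=2$ and $q_2=1$, its value $\val$ is the minimum weight divided by the number of unknowns. Lemma~\ref{lem-points} gives $n=O(N^{t+1})$ points and a gap of $\Omega(N^{(1-\epsilon')t})$. This exceeds $n^{1-\epsilon}$ for large $N$. \qed
\end{proof}

\subsection{Extension II: No NP-hardness Above The Exponent 1}

We adapt the protocol of Goldreich and Goldwasser for lattice problems~\cite{GG}. No assumption on $\rho$ is needed.

\begin{theorem}\label{the-am}
There is a constant $c$ for which the following promise problem is in $\mathtt{coAM}$: given $A$, $B$ and a rational $\omega>0$, accept if $\OPT\le\omega$ and reject if $\OPT>c\,\omega\,n\ln n$. Hence it is not NP-hard under many-one reductions, unless the polynomial hierarchy collapses.
\end{theorem}
\begin{proof}
Let $\delta=\sqrt{n\omega}$. The verifier secretly picks a uniform $X\in\{A,B\}$ and a uniform permutation $\sigma$. It adds independent Gaussian noise of standard deviation $10\delta$ to every entry of $S_X^\sigma$, and rounds the entries to a fixed rational grid of width at most $\delta/n$. This message can be sampled with negligible statistical error in polynomial time. The prover must name $X$.

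Suppose $\OPT\le\omega$. By Claim~\ref{cl-root}, the matrices $S_A^\sigma$ can be paired with the matrices $S_B^{\sigma'}$ at distance at most $\sqrt2\delta$. The two message distributions then have total variation distance at most $\sqrt2/(10\sqrt{2\pi})<0.06$. So no prover succeeds with probability above $0.54$.

Suppose $\OPT>c\,\omega\,n\ln n$. Then every $S_A^\sigma$ is at distance at least $D^*>\delta\sqrt{cn\ln n}$ from every $S_B^{\sigma'}$. The prover names the pattern of the matrix nearest to the message. Rounding moves the message by at most $\delta$. So an error requires a noise component of at least $D^*/2-\delta\ge D^*/4$ in one of at most $n!$ directions. This has probability at most $n!\exp(-cn\ln n/3200)<0.01$ for large $c$.

Thus the complement has a two-message interactive proof, and it lies in $\mathtt{AM}$~\cite{GS}. NP-hardness would give $\mathtt{coNP}\subseteq\mathtt{AM}$, which collapses the hierarchy~\cite{BHZ}. \qed
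\end{proof}

\section{Conclusion}

For every fixed doubling dimension $\rho\ge\rho_0$, the best polynomial time ratio for Wasserstein alignment is $n^{4\pm o(1)}$ under (H1), and $n^4$ up to polylogarithmic factors under (H2). So a low doubling dimension alone cannot give a useful relative error, which supports the additive form of the guarantee in~\cite{DLY}. Our algorithm marks the boundary of tractability and is not meant for practice, since the degree of its running time grows quickly with $\rho$. It covers integer weights by repeating points, with $n$ equal to the total weight. We have not determined the exponent for arbitrary weights, and the algorithm does not cover the fractional distance of~\cite{DLY}. The lower bounds apply to both of these more general problems, since each contains ours.

\appendix
\section{Proof of Lemma~\ref{lem-cvp}}

\textbf{Step 1: bounding the entries.} Compute an LLL-reduced basis~\cite{LLL}. In its orthonormal Gram--Schmidt frame, the basis is an upper triangular matrix $L$. Its diagonal entries $l_i>0$ satisfy $l_{i+1}\ge l_i/\sqrt2$, and $|L_{ij}|\le l_i/2$ for $j>i$. Let $t$ be the target in this frame. For $z\in\ZZ^m$, the residual $(Lz-t)_i$ depends only on $z_i,\dots,z_m$.

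Let $k$ be the largest index with $l_k\le2$, or $0$ if there is none. For $i=m,\dots,k+1$ in turn, at most one integer $z_i$ gives a residual of absolute value at most $1$. If there is none, answer NO. Otherwise fix $z_i$ and absorb it into $t$.

Let $j\le k$ be maximal with $l_1,\dots,l_j\le1$, possibly $j=0$. For any $z_{j+1},\dots,z_k$, we can choose $z_j,\dots,z_1$ so that the first $j$ residuals have absolute value at most $1/2$. If $j=k$, the distance is at most $\sqrt m$, and we answer YES.

Otherwise, let $L'$ and $t'$ be the restrictions to the indices $j+1,\dots,k$. For these indices, $2^{-m/2}\le l_i\le2^{m/2+1}$. After subtracting an integer combination of the columns of $L'$, we may assume $|t'_i|\le l_i/2$. In a NO instance, $\|L'z-t'\|_\infty>\gamma/\sqrt m$ for every integer vector $z$. In a YES instance, some integer $z$ has $\|L'z-t'\|_\infty\le1$. This $z$ satisfies $|z_i|\le2^{m/2}+\frac12+\frac12\sum_{i'>i}|z_{i'}|$, and therefore
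\[
\|z\|_\infty\le(3/2)^m(2^{m/2}+1/2)<2^{2m}.
\]

\textbf{Step 2: small unknowns.} Compute integer arrays $\hat L$ and $\hat t$ whose entries are within $1$ of those of $2^{4m}L'$ and $2^{4m}t'$. Their entries have $O(m)$ bits. Whenever $\|z\|_\infty\le2^{3m}$,
\begin{equation}\label{eq-round}
\|(\hat Lz-\hat t)-2^{4m}(L'z-t')\|_\infty\le m2^{3m}+1<2^{4m}.
\end{equation}
In the equations $\hat Lz-e=\hat t$, substitute $z_i=\sum_{0\le b<2m}2^bz_{ib}$ and $e_i=\sum_{0\le b\le4m}2^be_{ib}$. This gives at most $m$ equations in $N_0=O(m^2)$ integer unknowns, with coefficients of $O(m)$ bits.

By~(\ref{eq-round}), a YES instance has a solution with all unknowns in $\{0,\pm1\}$. Conversely, suppose that a solution has all unknowns at most $Y=\gamma/(3\sqrt m)$ in absolute value. Then $\|z\|_\infty\le2^{3m}$ and $\|e\|_\infty\le2^{4m+1}Y$. By~(\ref{eq-round}), $\|L'z-t'\|_\infty\le2Y+1\le\gamma/\sqrt m$. So the instance is not a NO instance.

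\textbf{Step 3: small coefficients.} Consider one equation $\sum_i\alpha_iy_i=\beta$. Write $\alpha_i=\sum_{b=0}^K2^b\alpha_{ib}$ and $\beta=\sum_{b=0}^K2^b\beta_b$, with digits in $\{0,\pm1\}$ and $1\le K=O(m)$. Introduce integer carries $c_1,\dots,c_K$, put $c_0=c_{K+1}=0$, and replace the equation by
\[
\sum_i\alpha_{ib}y_i+c_b-2c_{b+1}=\beta_b\qquad(0\le b\le K).
\]
Adding these equations with the weights $2^b$ recovers the original one. Conversely, a solution of the original equation determines the carries. They are integers, because the terms of weight at least $2^b$ are divisible by $2^b$. If all $|y_i|\le1$, induction on $b$ gives $|c_b|\le N_0+1$. The new system has $O(m^2)$ equations, each containing a carry, and $N=O(m^2)$ unknowns with $N\ge N_0+1$. This proves the lemma. \qed

\end{document}
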